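# When the EM algorithm maximizes the presence-only likelihood

Claude

*Autonomous unpublished manuscript*

SUMMARY:

Ward, Hastie, Barry, Elith and Leathwick (2009) proposed an EM algorithm for maximizing the logistic likelihood of presence-only data. This likelihood is not concave, and existing guarantees concern stationary points or searches confined to a bounded region. We give conditions under which the unconstrained algorithm, from its usual starting value, converges geometrically to the unique global maximizer with high probability. The model is linear with bounded coefficient norm, the prevalence is bounded away from 0 and 1, and the background sample is at least as large as the presence sample. The covariates are well conditioned, sub-Gaussian and not concentrated near any hyperplane. With $d$ covariates, a constant multiple of $d$ presences suffices. With $s$ nonzero slopes and a suitably tuned lasso penalty, a constant multiple of $s\log(ed/s)$ suffices for the penalized likelihood. Small errors in the model or the prevalence are allowed. Some condition on the covariates is necessary: in a correctly specified four-parameter example, the algorithm fails even with infinite data. Finally, when the log odds have a known bound and the two sample sizes are comparable, capping the imputed probabilities gives geometric convergence to within statistical error, in finite-dimensional convex models, for every covariate distribution.

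KEY WORDS: Presence-only data; EM algorithm; Global convergence; Logistic model; Lasso

## 1. Introduction

Records of where a species occurs are usually much easier to collect than records of where it does not. Habitat models are therefore often fitted to a sample of presences together with a background sample from the landscape, in which occupancy is unknown. Lancaster and Imbens (1996) studied logistic regression under this design. Ward et al. (2009) treated the background labels as missing data, and obtained an EM algorithm that needs only a standard logistic fitting routine and a value for the prevalence.

The main result of Ward et al., their Proposition 4, is that this algorithm can be used to maximize the observed likelihood. General EM theory supports only a weak reading of that statement: the likelihood never decreases and, under regularity conditions, limit points are stationary (Wu, 1983). It does not say whether the iterates stay bounded, whether they reach the global maximum, or how quickly.

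The closest later work is that of Song and Raskutti (2020), who add a lasso or group lasso penalty. They show that limit points of the algorithm are stationary, and that stationary points in a neighborhood of the true parameter have squared error of order $s\log d/n$. Zheng and Raskutti (2023) extend this local theory to several classes. Song, Dai, Raskutti and Barber (2020) restrict the search to a fixed ball. They prove that in fixed dimension it contains at most one stationary point with high probability. They also give error bounds in high dimensions and study a convex surrogate estimator. For flexible models, Li, Xu and Sang (2026) compute by generalized EM and prove rates for the ideal global maximizer.

Outside this problem, Balakrishnan, Wainwright and Yu (2017) analyze EM started near the truth. Mei, Bai and Montanari (2018) prove uniqueness of the local minimum for related non-convex losses. They too work within a fixed ball, with sample sizes of order $d\log d$, or $s\log d$ in the sparse case.

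Our main result, Proposition 4 below, concerns the algorithm as it is actually run, with no side constraint and no preliminary estimator. For linear models with bounded coefficient norm and well-conditioned, sub-Gaussian, anti-concentrated covariates, it gives geometric convergence to the unique maximizer over the whole parameter space. The required number of presences is of order $d$, or $s\log(ed/s)$ with a suitable lasso penalty. The background sample may be arbitrarily large, and the number of iterations scales with the ratio of the two sample sizes.

Several ingredients are borrowed. Kunstner, Kumar and Schmidt (2021) identify EM with mirror descent, and we use the three-point inequality for that method (Chen and Teboulle, 1993; Lu, Freund and Nesterov, 2018). Combining a gradient inequality far from the truth with curvature near it follows Mei et al. (2018). Restricted curvature is used as in Loh and Wainwright (2015), and the penalty level involving $\log(ed/s)$ follows Bellec, Lecué and Tsybakov (2018). The additional work lies in confining the unconstrained iterates, and in converting these inequalities into exact convergence.

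## 2. The presence-only likelihood and its maximization

Let $P$ be the distribution of the covariates $\mathbf x$ over the landscape, and let $E$ denote expectation under $P$. We observe independent samples of $n_p$ presences from a distribution $P_1$ and $n_u$ background locations from $P$. Their empirical distributions are $\hat P_1$ and $\hat P$. The user supplies a prevalence $\pi$. Write
$$
A(\eta)=\log(1+e^\eta),\quad \sigma=A',\quad \gamma=\frac{n_p}{\pi n_u},\quad b=\log(1+\gamma),\quad \kappa=\frac{n_u}{n_p}.
$$
Under the model $\mathbb P(y=1|\mathbf x)=\sigma\{\eta(\mathbf x)\}$, the observed likelihood assigns probability $\gamma\sigma(\eta)/\{1+\gamma\sigma(\eta)\}$ to a sampled location being a recorded presence. Up to a constant, its negative logarithm divided by $n_p$ is
$$
L=\hat P_1\ell_1(\eta)+\hat P\ell_0(\eta),\qquad
\ell_1(\eta)=A(-\eta-b),\qquad
\ell_0(\eta)=\frac{\log\{1+\gamma\sigma(\eta)\}}{\pi\gamma}. \tag{1}
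$$
Both losses are nonnegative. With $\omega(\eta)=\sigma(-\eta-b)$,
$$
\ell_1'=-\omega,\qquad \ell_0'=\omega\sigma/\pi. \tag{2}
$$
Both derivatives vanish as $\eta\to+\infty$. A location wrongly fitted as a certain presence therefore exerts almost no pull on the fit, which is the main difficulty.

### 2.1 *The penalized EM procedure*

Until Section 5 we take $\eta=\theta^T\mathbf x$, where $\mathbf x\in\mathbb R^{d+1}$ has first coordinate 1. Let $J(\theta)=\lambda\sum_{j=1}^d|\theta_j|$, which leaves the intercept unpenalized, and put $F=L+J$.

The E-step sets $\hat y_i=1$ at presences and $\hat y_i=\sigma(\mathbf x_i^T\theta^{(k)})$ at background locations. The M-step takes $\theta^{(k+1)}$ to be any minimizer of
$$
\frac1{n_p}\sum_i\{A(\theta^T\mathbf x_i+b)-\hat y_i\,\theta^T\mathbf x_i\}+J(\theta), \tag{3}
$$
where the sum is over both samples. For $\lambda=0$ this is the algorithm of Ward et al. For $\lambda>0$ it is the lasso version of Algorithm 1 of Song and Raskutti.

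The usual starting value $\hat y_i=\pi$ corresponds to the null model $\eta\equiv\operatorname{logit}\pi$. Let $F_{\rm null}$ be the value of $F$ there, and let
$$
\mathcal S=\{\theta:F(\theta)\le F_{\rm null}\}.
$$

### 2.2 *Assumptions*

Fix a constant $K\ge1$ and a reference predictor $\eta_\circ$, and put $r_\circ=\sigma(\eta_\circ)$. Norms of vectors are Euclidean, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(A1)** We have $n_u\ge n_p$ and $|\operatorname{logit}\pi|\le K$, and $P_1$ has a density $\varphi\le K$ with respect to $P$.

**(A2)** For all unit vectors $v$, $E(v^T\mathbf x)^2\ge1/K$ and $\|v^T\mathbf x\|_{\psi_2}\le K$. Also $\eta_\circ=\theta_\circ^T\mathbf x$, where $\|\theta_\circ\|\le K$ and $\theta_\circ$ has at most $s$ nonzero slopes, $1\le s\le d$.

**(A3)** For all unit vectors $v$ and all $\tau>0$, $P(|v^T\mathbf x|\le\tau)\le h(\tau)$, where $h(\tau)\to0$ as $\tau\to0$.

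Given (A2), condition (A3) holds with $h(\tau)=C\tau$ for Gaussian and other log-concave covariates (Carbery and Wright, 2001). It excludes discrete covariates, which are covered in Section 5.

Departures from the model are measured by
$$
\nu=\{E(\varphi-r_\circ/\pi)^2\}^{1/2}.
$$
Under the sampling assumptions of Ward et al., with the correct model and prevalence, $\nu=0$. A positive $\nu$ allows for nonlinearity, biased sampling of presences or an inexact $\pi$.

For $t\ge1$, put
$$
\varepsilon=\left\{\frac{s\log(ed/s)+t}{n_p}\right\}^{1/2}.
$$
For a small constant $\delta\in(0,1)$ we consider an unpenalized and a penalized regime:

**(U)** $\lambda=0$, $s=d$, $\varepsilon\le\delta$ and $\nu\le\delta$.

**(P)** $\varepsilon/\delta\le\lambda\sqrt s\le\delta$ and $\nu\le\lambda\sqrt s$.

Section 3 proves that in either regime the algorithm finds the global minimizer of $F$. Section 4 shows that it can fail without conditions on the covariates, and Section 5 gives a modification that needs none.

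## 3. Convergence to the global maximum

We first establish a deterministic inequality for the iterates, then some uniform deviation bounds, and then the shape of $F$ on $\mathcal S$. These combine to give the main result.

Let $H(\theta)=n_p^{-1}\sum_iA(\theta^T\mathbf x_i+b)$, and define
$$
\begin{aligned}
D(\bar\theta,\theta)&=H(\bar\theta)-H(\theta)-\nabla H(\theta)^T(\bar\theta-\theta),\\
G(\theta,\bar\theta)&=\nabla L(\theta)^T(\theta-\bar\theta)+J(\theta)-J(\bar\theta).
\end{aligned}
$$
Since $\ell_1(\eta)=A(\eta+b)-\eta-b$ and $\pi\gamma\ell_0(\eta)=A(\eta+b)-A(\eta)$, the function $H-L$ is convex. Up to a constant, (3) equals
$$
Q_k(\theta)=L(\theta^{(k)})+\nabla L(\theta^{(k)})^T(\theta-\theta^{(k)})+D(\theta,\theta^{(k)})+J(\theta). \tag{4}
$$

PROPOSITION 1: Let $L$ and $H$ be differentiable, with $H$ and $H-L$ convex. Let $J$ be convex, possibly taking the value $+\infty$, and let $\theta^{(k+1)}$ minimize (4). Then $F(\theta^{(k)})$ is nonincreasing and, for every $\bar\theta$ with $J(\bar\theta)<\infty$,
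$$
\sum_{j=k}^{k+m-1}G(\theta^{(j)},\bar\theta)\le D(\bar\theta,\theta^{(k)})+F(\theta^{(k)})-F(\theta^{(k+m)}). \tag{5}
$$

*Proof.* Convexity of $H-L$ gives $Q_j\ge F$, with equality at $\theta^{(j)}$. This proves monotonicity. The function $Q_j-H$ is convex and has subgradient $-\nabla H(\theta^{(j+1)})$ at $\theta^{(j+1)}$. Hence
$$
F(\theta^{(j+1)})+D(\bar\theta,\theta^{(j+1)})\le Q_j(\bar\theta)
=F(\theta^{(j)})-G(\theta^{(j)},\bar\theta)+D(\bar\theta,\theta^{(j)}).
$$
Sum over $j$ and use $D\ge0$. ∎

For the rest of this section we assume (A1)–(A3) and either (U) or (P), with $\delta$ sufficiently small. Constants $c,C>0$ depend only on $K$ and $h$, and not on $\delta$. We write $o(1)$ for a quantity bounded in absolute value by a function of $(K,h,\delta)$ that tends to zero with $\delta$. Put
$$
M(v)=\|v\|+J(v).
$$

We record three elementary facts. First, $\gamma\le1/\pi\le C$. By (2), the first derivatives of $\ell_0$ and $\ell_1$ are bounded by $C$, and their second and third derivatives by $Ce^{-|\eta|}$.

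Second, for every $R$ there is a $T=T(R,K)$ such that
$$
E\left[(v^T\mathbf x)^2\,1\{|\theta^T\mathbf x|\le T,\ |\eta_\circ|\le T\}\right]\ge\frac{\|v\|^2}{2K}
\quad\text{for all } v \text{ and all }\|\theta\|\le R. \tag{6}
$$
Indeed, the excluded event has small probability, and Cauchy–Schwarz applies because $E(v^T\mathbf x)^4\le C\|v\|^4$.

Third, define the ideal population loss
$$
L_\circ(\theta)=E\{(r_\circ/\pi)\ell_1(\eta)+\ell_0(\eta)\}.
$$
By (2),
$$
\nabla L_\circ(\theta)=\pi^{-1}E[\omega(\eta)\{\sigma(\eta)-r_\circ\}\mathbf x]. \tag{7}
$$
By Cauchy–Schwarz, the expectation of $L(\theta)$ differs from $L_\circ(\theta)$ by at most $C\nu(1+\|\theta\|)$. Their gradients and Hessians differ by at most $C\nu$, in Euclidean and operator norm respectively.

PROPOSITION 2: Let $\Pi$ be $P$ or $P_1$, and let $\hat\Pi$ be its empirical version. Each of the following holds with probability at least $1-Ce^{-t}$.

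(a) Fix $R\ge1$ and a function $\Phi(y,y',\mathbf x)$ that is $\Lambda$-Lipschitz in $(y,y')$ and has $|\Phi(0,0,\mathbf x)|\le\Lambda$. Then
$$
\sup_{M(v),M(v')\le R}\left|(\hat\Pi-\Pi)\Phi(v^T\mathbf x,v'^T\mathbf x,\mathbf x)\right|\le C\Lambda R\delta.
$$

(b) For all $v$,
$$
\left|\{\hat\Pi(v^T\mathbf x)^2\}^{1/2}-\{\Pi(v^T\mathbf x)^2\}^{1/2}\right|\le C\{\varepsilon\|v\|+\delta J(v)\}.
$$

(c) For all $v$, $|\nabla L(\theta_\circ)^Tv|\le C\{(\varepsilon+\nu)\|v\|+\delta J(v)\}$.

*Proof.* We use two published results. The first is the tail form of Talagrand's comparison theorem (Vershynin, 2018, Section 8.6). If $0\in\mathcal T$ and $\|Z_v-Z_{v'}\|_{\psi_2}\le a\|v-v'\|$ on $\mathcal T$, then with probability at least $1-2e^{-t}$,
$$
\sup_{v\in\mathcal T}|Z_v-Z_0|\le Ca\left\{\mathbb E\sup_{v\in\mathcal T}g^Tv+\sqrt t\,\sup_{v\in\mathcal T}\|v\|\right\}, \tag{8}
$$
where $g$ is standard normal. The second concerns $n$ independent sub-Gaussian vectors with identity second-moment matrix. For these, $Z_v=\{\hat\Pi(v^T\mathbf x)^2\}^{1/2}-\|v\|$ satisfies the increment condition with $a=C/\sqrt n$ (Liaw, Mehrabian, Plan and Vershynin, 2017).

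Let $N(v)=\|v\|+s^{-1/2}\sum_{j\ge1}|v_j|$. Let $g_{(s)}$ be the Euclidean norm of the $s$ largest of $|g_1|,\dots,|g_d|$. Then
$$
g^Tv\le(|g_0|+g_{(s)})N(v),\qquad \mathbb Eg_{(s)}\le C\{s\log(ed/s)\}^{1/2}.
$$
So for $\mathcal T=\{N\le1\}$, the braces in (8) are at most $C\varepsilon\sqrt{n_p}$. In both regimes,
$$
\varepsilon N(v)\le2\varepsilon\|v\|+\delta J(v)\le2\delta M(v). \tag{9}
$$

Since $\varphi\le K$, the covariates are also sub-Gaussian under $P_1$. The process in (a) therefore satisfies the increment condition in $(v,v')$ with $a=C\Lambda/\sqrt{n_p}$. Now (a) follows from (8), (9) and Hoeffding's inequality at $v=v'=0$.

By (6), $P_1(v^T\mathbf x)^2\ge(c-C\nu)\|v\|^2$. Thus both second-moment matrices have eigenvalues in $[c,C]$. The second cited result applies after a linear change of variables, and (b) follows from (8), (9) and homogeneity.

For (c), the centered score is linear in $v$ and satisfies the increment condition with $a=C/\sqrt{n_p}$. The mean of the score has norm at most $C\nu$, because $\nabla L_\circ(\theta_\circ)=0$. ∎

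We apply part (a) to a fixed finite list of functions, and work from now on where all these bounds hold. In particular, (b) and $A''\le1/4$ give
$$
D(\bar\theta,\theta)\le\frac1{8n_p}\sum_i\{\mathbf x_i^T(\theta-\bar\theta)\}^2
\le C\kappa\{\|\theta-\bar\theta\|^2+\delta^2J(\theta-\bar\theta)^2\}. \tag{10}
$$

PROPOSITION 3: There are constants $R$ and $R_0\in(0,1]$, depending only on $K$ and $h$, such that the following hold with probability at least $1-Ce^{-t}$.

(a) The set $\mathcal S$ is compact and lies in $\{M(\theta)\le R\}$.

(b) For $\theta\in\mathcal S$ and $u=\theta-\theta_\circ$,
$$
c\{\|u\|^2+J(u)\}-o(1)\le F(\theta)-F(\theta_\circ)\le C\,G(\theta,\theta_\circ)+o(1).
$$

(c) For $\theta$ in the convex set $\mathcal N=\{M(\theta-\theta_\circ)\le R_0\}$ and all $v$,
$$
c\|v\|^2-C\delta J(v)^2\le v^T\nabla^2L(\theta)v\le C\|v\|^2+C\delta J(v)^2.
$$

*Proof.* (a) The null model fits strictly better than the model that predicts presence everywhere. Indeed $F_{\rm null}=(\ell_0+\ell_1)(\operatorname{logit}\pi)$ and $\ell_1(\infty)=0$, so (2) gives
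$$
\ell_0(\infty)-F_{\rm null}=\int_\pi^1\frac{r-\pi}{\pi r(1+\gamma r)}\,dr\ge c.
$$
Also $\ell_0(\infty)\le1/\pi$ and $\ell_0(\infty)-\ell_0(\eta)\le e^{-\eta}/\pi$. We can therefore choose constants $\zeta\in(0,1/3)$ and $T$ with $(1-3\zeta)\ell_0(T)>F_{\rm null}$. Then choose $\tau$ with $h(2\tau)\le\zeta$.

Let $\theta\in\mathcal S$. Since $L\ge0$, we have $J(\theta)\le1/\pi$. Suppose $\|\theta\|\ge1$ and put $v=\theta/\|\theta\|$, so that $M(v)\le C$. Apply Proposition 2(a) to the two ramp functions that interpolate linearly between 0 and 1 on $[-2\tau,-\tau]$ and on $[\tau,2\tau]$. There are two cases.

Suppose first that $P(v^T\mathbf x<-2\tau)\ge\zeta$. Outside an event of probability $\zeta/2$, $r_\circ$ is bounded below by a constant. So $P_1(v^T\mathbf x<-2\tau)\ge c-\nu$, and hence $\hat P_1(v^T\mathbf x<-\tau)\ge c/2$. Since $\ell_1(\eta)\ge(-\eta-b)_+$,
$$
F_{\rm null}\ge(c/2)(\tau\|\theta\|-b),
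$$
which bounds $\|\theta\|$.

Otherwise (A3) gives $P(v^T\mathbf x>2\tau)\ge1-2\zeta$, and hence $\hat P(v^T\mathbf x>\tau)\ge1-3\zeta$. Then $F_{\rm null}\ge(1-3\zeta)\ell_0(\tau\|\theta\|)$, so $\tau\|\theta\|<T$.

As $\mathcal S$ is closed, this proves (a). Since $J(\theta_\circ)\le K\lambda\sqrt s\le K\delta$, we may also take $R\ge M(\theta_\circ)$.

(b) By (6) and (7), $\nabla L_\circ(\theta)^Tu\ge c\|u\|^2$ when $\|\theta\|\le R$. Integrating along the segment from $\theta_\circ$, and using the bound on second derivatives,
$$
c\|u\|^2\le L_\circ(\theta)-L_\circ(\theta_\circ)\le C\|u\|^2.
$$
We claim that, uniformly over $M(\theta)\le R$,
$$
L(\theta)=L_\circ(\theta)+o(1),\qquad \nabla L(\theta)^Tu=\nabla L_\circ(\theta)^Tu+o(1).
$$
The first relation is immediate from Proposition 2(a).

The second involves the functions $\ell_z'(\eta)(\eta-\eta_\circ)$ for $z=0,1$. Truncating $\eta_\circ$ at $\pm\delta^{-1/2}$ makes them $C\delta^{-1/2}$-Lipschitz in $\eta$, so their deviations are $O(\delta^{1/2})$. The truncation error is at most $C(|\eta_\circ|-\delta^{-1/2})_+$. Its population mean is $o(1)$, and so is its empirical mean, by Proposition 2(a) at $v=\theta_\circ$. This proves the claim.

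It follows that $G(\theta,\theta_\circ)\ge c\|u\|^2+J(\theta)-o(1)$, and that
$$
c\|u\|^2+J(\theta)-o(1)\le F(\theta)-F(\theta_\circ)\le C\|u\|^2+J(\theta)+o(1).
$$
Since $J(u)=J(\theta)+o(1)$, this gives (b).

(c) Proposition 2(b) gives
$$
|v^T\nabla^2L(\theta)v|\le C\{\|v\|^2+\delta^2J(v)^2\}.
$$
This proves the upper bound. After enlarging $C$, it also proves the lower bound for unit vectors with $J(v)>\delta^{-1/2}$.

Now let $\|v\|=1$ and $J(v)\le\delta^{-1/2}$. Put $q(y)=\min(y^2,\delta^{-1/4})$. By Proposition 2(a), the deviations of $\ell_z''(\theta^T\mathbf x)q(v^T\mathbf x)$ and of $q(v^T\mathbf x)$ are uniformly $O(\delta^{1/4})$. By Proposition 2(b), the deviation of $(v^T\mathbf x)^2$ is $O(\delta^{1/2})$. The nonnegative remainder $(v^T\mathbf x)^2-q(v^T\mathbf x)$ has population mean $o(1)$, and hence also empirical mean $o(1)$. Therefore
$$
v^T\nabla^2L(\theta)v=v^T\nabla^2L_\circ(\theta)v+o(1).
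$$
By (6) and (7),
$$
v^T\nabla^2L_\circ(\theta_\circ)v=\pi^{-1}E\{\omega(\eta_\circ)\sigma'(\eta_\circ)(v^T\mathbf x)^2\}\ge c.
$$
The bound on third derivatives shows that $\nabla^2L_\circ$ is $C$-Lipschitz in operator norm. Choosing $R_0$ small, and then $\delta$ small, completes the proof. ∎

We can now prove the main result.

PROPOSITION 4: Assume (A1)–(A3). There are constants $\delta,C>0$, depending only on $K$ and $h$, such that in either regime (U) or (P) the following hold with probability at least $1-Ce^{-t}$.

(a) The function $F$ has a unique global minimizer $\hat\theta$ over $\mathbb R^{d+1}$, and
$$
\|\hat\theta-\theta_\circ\|\le C(\varepsilon+\nu+\lambda\sqrt s).
$$

(b) Start the EM algorithm from $\hat y_i=\pi$, or from any $\theta^{(0)}\in\mathcal S$. Then every M-step has a solution and, whichever solutions are chosen,
$$
\|\theta^{(k)}-\hat\theta\|^2+F(\theta^{(k)})-F(\hat\theta)\le C\exp\left(-\frac{k\,n_p}{C\,n_u}\right)\quad\text{for all }k\ge0.
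$$

*Proof.* *Entry into $\mathcal N$.* The function $Q_k$ is continuous, dominates $F$ and agrees with it at $\theta^{(k)}$. Since $\mathcal S$ is compact, induction shows that each M-step has a solution and that all iterates lie in $\mathcal S$.

By (5) and (10), $\sum_{j<m}G(\theta^{(j)},\theta_\circ)\le C\kappa$. Some term of this sum is at most $C\kappa/m$. Proposition 3(b) and monotonicity then give
$$
F(\theta^{(k)})-F(\theta_\circ)\le C\kappa/m+o(1)\quad\text{for all }k\ge m.
$$
By the lower bound in Proposition 3(b), there is a $k_0\le C\kappa$ such that $\theta^{(k)}\in\mathcal N$ for all $k\ge k_0$.

Global minimizers of $F$ exist and lie in $\mathcal S$. The same lower bound places all of them in $\mathcal N$. Fix one, $\hat\theta$.

*Statistical error.* Put $u=\hat\theta-\theta_\circ$ and $\varepsilon_*=\varepsilon+\nu+\lambda\sqrt s$. Sparsity gives
$$
J(\hat\theta)-J(\theta_\circ)\ge J(u)-2\lambda\sqrt s\,\|u\|.
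$$
Expand the inequality $F(\hat\theta)\le F(\theta_\circ)$ about $\theta_\circ$, using Propositions 2(c) and 3(c) and $J(u)\le1$. This yields
$$
c\|u\|^2+(1-C\delta)J(u)\le C\varepsilon_*\|u\|.
$$
Hence $M(u)\le C\varepsilon_*$, which includes the bound in (a).

*Few coordinates have a large score.* In regime (P), let
$$
I=\{j\ge1:|\partial_jL(\hat\theta)|>\lambda/2\}.
$$
Let $v$ carry the signs of these derivatives on $I$ and be zero elsewhere. Bounded second derivatives, Cauchy–Schwarz and Proposition 2(b) give
$$
|\{\nabla L(\hat\theta)-\nabla L(\theta_\circ)\}^Tv|\le CM(u)\{\|v\|+\delta J(v)\}.
$$
Combining this with Proposition 2(c) and $\varepsilon_*\le3\lambda\sqrt s$,
$$
\lambda|I|/2\le C\lambda\sqrt{s|I|}+C\delta\lambda|I|.
$$
Thus $|I|\le Cs$.

*Curvature about $\hat\theta$.* For $\theta\in\mathcal N$ put $\Delta=\theta-\hat\theta$ and
$$
\Gamma=\nabla L(\hat\theta)^T\Delta+J(\theta)-J(\hat\theta),\qquad W=\|\Delta\|^2+\Gamma.
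$$
By the optimality conditions at $\hat\theta$, each coordinate contributes a nonnegative amount to $\Gamma$.

In regime (P), a slope $j\notin I$ has $\hat\theta_j=0$ and contributes at least $\lambda|\Delta_j|/2$. So $J(\Delta_{I^c})\le2\Gamma$. Since also $J(\Delta)\le2$,
$$
J(\Delta)^2\le2\lambda^2|I|\,\|\Delta\|^2+2J(\Delta_{I^c})^2\le CW.
$$
In regime (U), $J(\Delta)^2\le CW$ holds trivially.

The terms $C\delta J(\Delta)^2$ in Proposition 3(c) can therefore be absorbed into $W$. Integrating the Hessian along the segment from $\hat\theta$ to $\theta$, and using (10), we get
$$
cW\le F(\theta)-F(\hat\theta)\le CW,\qquad G(\theta,\hat\theta)\ge cW,\qquad D(\hat\theta,\theta)\le C\kappa W. \tag{11}
$$
The first inequality shows that $\hat\theta$ is the only global minimizer.

*Rate.* Let $e_k=F(\theta^{(k)})-F(\hat\theta)$. For $k\ge k_0$, monotonicity, (5) and (11) give
$$
cm\,e_{k+m}\le\sum_{j=k}^{k+m-1}G(\theta^{(j)},\hat\theta)\le C\kappa\,e_k.
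$$
So $e_k$ is at least halved in every block of $\lceil C\kappa\rceil$ iterations. By (11), $\|\theta^{(k)}-\hat\theta\|^2\le Ce_k$. For $k\le k_0$ both quantities are bounded by a constant, by Proposition 3(a). This proves (b). ∎

For a correctly specified sparse model, the choice $\lambda\sqrt s=\varepsilon/\delta$ gives squared error of order $\{s\log(ed/s)+t\}/n_p$. The iterates attain this accuracy after $O(\kappa\log n_p)$ steps.

### 3.1 *Quadratic M-steps*

Song and Raskutti (2020, Algorithm 2) replace the logistic M-step by one penalized least squares fit. With the lasso penalty, this is (4) with $H(\theta)=(8n_p)^{-1}\sum_i(\theta^T\mathbf x_i)^2$. The function $H-L$ is still convex and (10) still holds. Nothing else about $H$ was used beyond its convexity and differentiability, so Proposition 4 also applies to this faster algorithm.

## 4. Example: a landscape on which EM fails

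Under correct specification, (7) shows that the true parameter is the only stationary point of the population likelihood, for any design of full rank with finite first moments. One might therefore expect conditions on the covariates to matter only for sampling error. In fact the iterates can escape to infinity. By the *population algorithm* we mean (3) with $\lambda=0$ and with $\hat P_1,\hat P$ replaced by $P_1,P$.

PROPOSITION 5: For every $p>2$ there is a correctly specified four-parameter linear logistic model, including an intercept, with the following properties.

(a) The prevalence is $\pi=1/2$, the true log odds are bounded, and the covariates have finite moments of every order below $p$.

(b) Run the population algorithm with $n_u/n_p=1$ from $\hat y=\pi$. On a region of positive probability where the true probability of presence is $1/2$, the fitted probabilities converge in probability to 1.

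In particular, the population likelihood does not converge to its maximum.

*Proof.* The landscape consists of three sites $j=-1,0,1$, each of mass $(1-\mu)/3$, and a region of mass $\mu\le1/2$. In the region there is a covariate $U\ge1$ whose survival function is $V(y)=y^{-p}$ for $y\ge1$. The model is
$$
\eta=a_j\ \text{ at site } j,\qquad \eta=\xi-SU\ \text{ in the region},\qquad S=-B(a_1+a_{-1}-2a_0).
$$
It is linear in $(a_{-1},a_0,a_1,\xi)$ and contains the constants.

The true values are $a_j=j\log w$ and $\xi=0$, where $w>1$. The true probability is then $r_j=w^j/(1+w^j)$ at site $j$ and $1/2$ in the region. Hence $\pi=1/2$, $\gamma=2$ and $b=\log3$, and (a) holds.

Put $\rho_j=(1+2r_j)/3$, and fix $w$ so large that
$$
\rho:=\rho_1>0.6^{1/p}.
$$
We shall take $B$ large and then $\mu$ small. Constants in this proof depend only on $p$ and $w$.

Each M-step objective is strictly convex and coercive. Its solution satisfies
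$$
E\{(1+2r_\circ)\,\omega(\eta^{(k+1)})\,\mathbf x\}=E\{\sigma(-\eta^{(k)})\,\mathbf x\}.
$$
Write $E_U$ for expectation within the region. Let $y_k=E_U\,\omega(\eta^{(k)})$, and let $o_{j,k}$ be the fitted odds at site $j$. The equation for $\xi$ is
$$
2y_{k+1}=E_U\,\sigma(-\eta^{(k)}), \tag{12}
$$
so $y_1=1/4$. The equation for $a_j$ is
$$
\frac{1+2r_j}{1+3o_{j,k+1}}=\frac1{1+o_{j,k}}+e_{j,k},\qquad |e_{j,k}|\le C\mu B\,y_{k+1}^{1/2}. \tag{13}
$$
To see the bound, note that $e_{j,k}$ is a bounded multiple of
$$
\mu B\,E_U[U\{2\omega(\eta^{(k+1)})-\sigma(-\eta^{(k)})\}].
$$
Both terms in the braces lie in $[0,2]$ and have mean $2y_{k+1}$. Since $E_UU^2<\infty$, Cauchy–Schwarz applies.

*The sites without the error terms.* If $e_{j,k}=0$, then (13) becomes $o_{j,k+1}=\rho_jo_{j,k}+2r_j/3$. Starting from $o_{j,0}=1$, the solution is
$$
\bar o_{j,k}=w^j+\rho_j^k(1-w^j).
$$
Thus $\bar o_{0,k}=1$ and
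$$
1-\bar o_{1,k}\bar o_{-1,k}=(w-1)\rho_{-1}^k\left\{w^{-1}(\rho/\rho_{-1})^k+(1-w^{-1})\rho^k-1\right\}.
$$
The expression in braces is convex in $k$ and vanishes at $k=0$. It is positive at $k=1$, because $\bar o_{1,1}\bar o_{-1,1}=1-(4r_1-2)^2/9$. It is therefore positive for all $k\ge1$. The right side divided by $\rho^k$ tends to $(w-1)/w$. Hence
$$
-\log(\bar o_{1,k}\bar o_{-1,k}/\bar o_{0,k}^2)\ge c\rho^k\quad\text{for all }k\ge1. \tag{14}
$$

*Induction.* We claim that $y_k\le0.6^{k-1}/4$ for all $k\ge1$. Suppose this holds up to $k$. Then $|e_{j,i}|\le C\mu B\,0.6^{i/2}$ for $i<k$. While the odds lie in $[1/(2w),2w]$ and $\mu B$ is small, (13) gives
$$
|o_{j,i+1}-\bar o_{j,i+1}|\le\rho\,|o_{j,i}-\bar o_{j,i}|+C\mu B\,0.6^{i/2}.
$$
Since $0.6^{1/2}<\rho$, we obtain $|o_{j,i}-\bar o_{j,i}|\le C\mu B\rho^i$ for $i\le k$. When $\mu B$ is below a fixed constant, this keeps the odds in the required interval. With (14), it also gives
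$$
S_k\ge cB\rho^k.
$$

Let $m_k=(\xi_k+b)/S_k$ and $X=m_k+Z/S_k$, where $Z$ has distribution function $\sigma$. By the definition of $y_k$ and (12),
$$
y_k=\mathbb E\,V(X),\qquad 2y_{k+1}=\mathbb E\,V(X-b/S_k).
$$
The first identity gives $V(m_k)\le2y_k\le1/2$, so $m_k\ge(2y_k)^{-1/p}$.

Choose $C_1>b$ with $(1-b/C_1)^{-p}\le1.1$. When $X\ge C_1/S_k$ we have $V(X-b/S_k)\le1.1V(X)$. The complementary event has probability at most $\exp(C_1-S_km_k)$. Therefore
$$
y_{k+1}\le0.55\,y_k+\tfrac12\exp\left\{C_1-cB\left(\rho/0.6^{1/p}\right)^k\right\}.
$$
Since $\rho>0.6^{1/p}$, we can fix $B$ so that the last term is at most $0.05\times0.6^{k-1}/4$ for every $k\ge1$. We then choose $\mu$ to make $\mu B$ small enough, and the induction is complete.

By (12), $E_U\{1-\sigma(\eta^{(k)})\}\to0$, which is (b). The integrand of $L_\circ$ is minimized pointwise at the truth, and its excess over the region stays bounded away from zero. This gives the final statement. ∎

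The fitted slope in the region is controlled by the three sites, and it decays too slowly. To compensate, the algorithm pushes its predicted absences ever further into the tail of $U$.

## 5. Capping the E-step

The failure above depends on imputed probabilities approaching 1. Suppose instead that an upper bound $\bar r<1$ on the probability of presence is available, and use
$$
\hat y_i=\min[\sigma\{\eta^{(k)}(\mathbf x_i)\},\bar r]
$$
at background locations. The M-step remains an ordinary logistic fit, now over a convex class $\mathcal C$ of predictors. We assume that these fits exist, as they do when $\mathcal C$ is finite-dimensional and compact, however large. Truncation has been used to stabilize EM in other models, for example by Gao and Zhou (2013). Let KL denote the Kullback–Leibler divergence between Bernoulli distributions.

PROPOSITION 6: Let $P$ be arbitrary, and let $\eta_\circ\in\mathcal C$.

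(a) Suppose $\nu=0$, $r_\circ\le\bar r$ and the members of $\mathcal C$ are integrable. From any start in $\mathcal C$, each step of the capped population algorithm multiplies
$$
E\left[(1+\gamma r_\circ)\,\mathrm{KL}\{\sigma(\eta+b)\,\|\,\sigma(\eta_\circ+b)\}\right]
$$
by at most $\bar\chi=(1+\gamma\bar r)/(1+\gamma)<1$.

(b) Suppose (A1) holds, $2\le n_p\le n_u\le Kn_p$, $\sup|\eta_\circ|\le K$ and $\bar r=\sigma(K)$. Let $\mathcal C$ contain the constant $\operatorname{logit}\pi$ and lie in a linear space of dimension $d$. Then with probability at least $1-Ce^{-t}$, the capped algorithm started from $\hat y_i=\pi$ satisfies
$$
E\{\sigma(\eta^{(k)})-r_\circ\}^2\le C\left(e^{-k/C}+\nu^2+\frac{d\log n_p+t}{n_p}\right)\quad\text{for all }k,
$$
where $C$ depends only on $K$.

*Proof.* Write $r=\sigma(\eta)$, $p=\sigma(\eta+b)$ and $p_\circ=\sigma(\eta_\circ+b)$. Under the reference model, the mean imputed response at $\mathbf x$ in the pooled sample is
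$$
\bar y=\frac{\gamma r_\circ+\min(r,\bar r)}{1+\gamma r_\circ}.
$$
Since $p=(1+\gamma)r/(1+\gamma r)$, direct calculation gives
$$
\bar y-p_\circ=\chi\,(p-p_\circ),\qquad0\le\chi\le\bar\chi. \tag{15}
$$
For $r\le\bar r$ the factor is $\chi=(1+\gamma r)/(1+\gamma)$. Raising $r$ beyond $\bar r$ leaves $\bar y-p_\circ\ge0$ unchanged and increases $p-p_\circ$.

(a) We use the Pythagorean inequality for reverse information projections (Csiszár and Matúš, 2003). Let $\eta_+$ and $p_+$ be the result of the M-step. Then
$$
\mathrm{KL}(\bar y\|p_\circ)=\mathrm{KL}(\bar y\|p_+)+\mathrm{KL}(p_+\|p_\circ)+(\bar y-p_+)(\eta_+-\eta_\circ).
$$
By optimality over the convex set $\mathcal C$, the last term has nonnegative expectation with weight $1+\gamma r_\circ$. By convexity and (15), $\mathrm{KL}(\bar y\|p_\circ)\le\bar\chi\,\mathrm{KL}(p\|p_\circ)$. This proves (a).

(b) Here $c\le\gamma\le C$. Redefine $\ell_0$, and with it $L$ and $G$, by
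$$
\ell_0(-\infty)=0,\qquad \ell_0'=\{p-\min(r,\bar r)\}/(\pi\gamma).
$$
Then $H-L$ is convex. The capped algorithm has the form (4), with $J=0$ on $\mathcal C$ and $J=\infty$ elsewhere. So Proposition 1 applies.

Put $u=\eta-\eta_\circ$, $\psi=\min(u^2,1)$ and $c_0=(1-\bar\chi)/2$. Consider the two pairs of functions, indexed by $z=0,1$,
$$
\Phi_z=\ell_z(\eta)-\ell_z(\eta_\circ)
\qquad\text{and}\qquad
\Phi_z=\ell_z'(\eta)u-c_0\{\ell_z(\eta)-\ell_z(\eta_\circ)\}.
$$
By (15),
$$
(r_\circ/\pi)\ell_1'+\ell_0'=\frac{1+\gamma r_\circ}{\pi\gamma}(1-\chi)(p-p_\circ).
$$
The integral of $p-p_\circ$ from $\eta_\circ$ to $\eta$ lies between $c\psi$ and $(p-p_\circ)u$. Both pairs therefore satisfy, pointwise,
$$
(r_\circ/\pi)\Phi_1+\Phi_0\ge c\psi. \tag{16}
$$

Each $\ell_z'$ converges exponentially fast at both ends of the line, to zero at one end and to a limit bounded away from zero at the other. Hence each $\Phi_z$ is at least $-C$, grows linearly to $+\infty$ at one end, and has derivative $O(e^{-|u|/2})$ at the other. These statements are uniform in $|\eta_\circ|\le K$.

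Truncate each $\Phi_z$ from above at a large constant. Inequality (16) survives, because the weights $r_\circ/\pi$ and 1 lie in $[c,C]$, so a truncated term outweighs the other term. The truncated functions vanish at $u=0$ and are $C$-Lipschitz in $\sigma(u/2)$. In particular they are bounded by $C\psi^{1/2}$. The function $\psi$ has the same properties.

The class $\{\sigma(u/2):\eta\in\mathcal C\}$ is VC-subgraph with index at most $d+2$. All these classes thus have $L_2$ covering numbers at most $(C/a)^{Cd}$ at radius $a\le1$, under every probability measure (van der Vaart and Wellner, 1996, Section 2.6).

For a bounded class with such covering numbers, the standard relative deviation bound states that with probability at least $1-e^{-t}$, every member $f$ satisfies
$$
|(\hat\Pi-\Pi)f|\le C\{(a_n\Pi f^2)^{1/2}+a_n\},\qquad a_n=\frac{d\log n_p+t}{n_p}.
$$
This is Talagrand's inequality and the entropy bound, applied on dyadic shells of $\Pi f^2$; see Giné and Koltchinskii (2006). Replacing $\varphi$ by $r_\circ/\pi$ costs at most $C\nu(E\psi)^{1/2}$.

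Put $\epsilon_n=\nu^2+a_n$ and $e(\eta)=L(\eta)-L(\eta_\circ)$. Truncation only lowers the functions. The preceding bounds and (16) therefore give, for all $\eta\in\mathcal C$,
$$
e(\eta)\ge cE\psi-C\epsilon_n,\qquad G(\eta,\eta_\circ)\ge c_0e(\eta)-C\epsilon_n. \tag{17}
$$
Also $\mathrm{KL}(p\|p_\circ)\le C\psi$, so
$$
D(\eta_\circ,\eta)\le C(\hat P_1\psi+\hat P\psi)\le CE\psi+C\epsilon_n.
$$

Let $f_k=e(\eta^{(k)})+C\epsilon_n$, with $C$ as in the first part of (17). This sequence is nonnegative and nonincreasing, and $D(\eta_\circ,\eta^{(k)})\le Cf_k+C\epsilon_n$. Inequality (5) gives
$$
c_0m\,f_{k+m}\le Cf_k+Cm\epsilon_n.
$$
For a large constant $m$, this yields $f_{k+m}\le f_k/2+C\epsilon_n$. Since $e(\eta^{(0)})\le C$, we obtain $f_k\le C(e^{-k/C}+\epsilon_n)$. The result follows from (17) and $(r-r_\circ)^2\le\psi$. ∎

Part (b) allows binary and heavy-tailed covariates. It also covers additive models built from a fixed spline basis, where $\nu^2$ measures the approximation error.

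## 6. Conclusions

For linear logistic models satisfying (A1)–(A3), and with enough presences, the EM algorithm of Ward et al. maximizes the presence-only likelihood in the full sense. With high probability the global maximizer exists and is unique, and the usual starting value leads to it at a geometric rate. The same holds with a suitably tuned lasso penalty, even when there are far more covariates than presences.

Correct specification and unlimited data do not by themselves guarantee success, as Section 4 shows. When the log odds have a known bound, capping the imputed probabilities is a simple safeguard that needs no condition on the covariates. Our finite-sample guarantee for the capped procedure concerns statistical accuracy rather than exact maximization.

The constants have not been optimized, and they deteriorate for very rare species or very strong effects. The results also require convex M-steps, so greedily grown boosted trees are not covered.
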